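# The Second Order Term of the Shell Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

The full knowledge shell bound is a union bound. Sum, over the hypotheses of large true error, the probability of showing a small training error, and call the total $\delta$. Overfitting has probability at most $\delta$, while independent hypotheses achieve about $\delta-\delta^2/2$. We ask whether dependence between the hypotheses can close this gap.

To second order it cannot, once the training error rate is positive. For every spectrum of true errors bounded away from one, and with arbitrary dependence allowed, the worst case on large samples is $\delta-(\frac12+o(1))\delta^2$ as $\delta\to0$. This fails at training error zero. For hypothesis sets of subexponential size we find the limiting worst case exactly: it is $1-e^{-\delta}$.

## 1 Introduction

Shell bounds [4, 8, 7] control overfitting through the *spectrum* of a hypothesis set, meaning its list of true error rates. Langford [7] proves an upper bound of $\delta$ on the probability of overfitting. He complements it, for every spectrum, with a lower bound of $\delta-\delta^2$ obtained from hypotheses that err independently. Are independent hypotheses really the ones that overfit most often?

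There are two reasons for doubt. First, rare events can be made disjoint, and even pairwise independence hardly prevents this. Ramachandra and Natarajan [11] show that pairwise independent events with probabilities $p_1\le\dots\le p_n$ can have a union of probability $\min\{1,\sum_ip_i-p_n\sum_{i<n}p_i\}$. Second, parity functions do beat independent hypotheses at training error zero, as we recall in section 3.

We show that independence is nevertheless the worst case to second order at any positive training error rate. The result allows exponentially many hypotheses, unequal error rates, and correlations of either sign. The closest earlier work we know is Mulgund's comparison theorem for Gaussian maxima [9, 10]. Gaussian approximation carries it over only to much smaller hypothesis sets (see section 4.3).

The argument reveals the examples one at a time and follows each hypothesis's conditional probability of overfitting. Negative correlations turn out to be harmless. If a single hypothesis comes to dominate these probabilities, an inequality of Kounias [6] recovers the full second order term. A positive training error rate ensures that its competitors fade gradually, so that this term is not lost on the way.

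The plan is to:

1. Prove the second order upper bound.
2. Give matching lower bounds, including one for every pairwise independent hypothesis set.
3. Work an example, and settle all orders when $\ln|H|=o(m)$.

## 2 The Second Order Shell Bound

The sample consists of $m$ independent examples $z_1,\dots,z_m$ from a distribution $D$. Let $\ell_h(z)\in\{0,1\}$ indicate that $h$ errs on $z$. Its true error is $e_h=E\ell_h$, and $k_h(t)$ counts its errors on the first $t$ examples.

Fix a training error rate $\kappa=K/m$. Let $H$ be the finite, nonempty set of hypotheses whose true error is unacceptably large. We assume

$$\kappa\ge a\qquad\text{and}\qquad \kappa+\epsilon\le e_h\le 1-a\quad\text{for all }h\in H, \tag{A}$$

where $a,\epsilon>0$. The letters $c,C$ denote positive constants that depend only on $a$ and may change from line to line. Define

$$B_h=\{k_h(m)\le K\},\qquad P_h=\Pr(B_h),\qquad \delta=\sum_{h\in H}P_h,\qquad N=\sum_{h\in H}1_{B_h}.$$

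Overfitting is the event $N\ge1$. We use "at most $K$ errors" where [7] uses "exactly $K$". The number $\delta$ depends on $H$ and $D$ only through the spectrum.

**Theorem 2.1** *(Second Order Shell Bound) Assume (A), $\delta\le\frac12$, and $\nu:=m\epsilon^2\ge1$. Then*

$$\Pr(N\ge1)\le\delta-\frac{\delta^2}{2}+C\delta^2\left(\frac1{\sqrt{\ln(1/\delta)}}+\frac{\ln(\nu/\delta)}{\nu}\right).$$

For fixed $\epsilon$ and $\delta$, the last error term vanishes as $m\to\infty$. Some such term is needed, because a single hypothesis has $\Pr(N\ge1)=\delta$.

Since $\Pr(N\ge1)=\delta-E(N-1)_+$, the task is to bound the *overlap* $E(N-1)_+$ from below. We first dispose of negative correlations and then track the overlap.

### 2.1 Negative correlation

Let $\mathcal F_t$ be generated by the first $t$ examples. The *weight* of $h$ is the martingale $w_h(t)=\Pr(B_h\mid\mathcal F_t)$. On the next example it moves to a value $w_h^-$ if $h$ errs and to $w_h^+$ otherwise. The difference is

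$$d_h(t)=w_h^+-w_h^-=\Pr\big(k_h(m-1)=K\mid\mathcal F_t\big)\ge0.$$

Since $w_h(t)\ge(1-e_h)w_h^+$, a weight grows by at most a factor $1/a$ per step. The increments of $w_g$ and $w_h$ have conditional covariance

$$\sigma_{gh}(t)=d_g(t)\,d_h(t)\operatorname{Cov}(\ell_g,\ell_h).$$

With sums over ordered pairs, put

$$W_t=\sum_hw_h(t),\qquad R_t=\sum_hw_h(t)^2,\qquad Q_t=W_t^2-R_t,\qquad \Gamma_t=\sum_{g\ne h}\max\{0,-\sigma_{gh}(t)\}.$$

Thus $W$ is a martingale from $W_0=\delta$ to $W_m=N$. By the *drift* of a process we mean its conditional expected increment. Both $Q$ and each $w_h(W-w_h)$ have drift at least $-\Gamma_t$.

**Lemma 2.2** *(Late start) Assume (A), with $\nu$ larger than a constant depending on $a$. For $1\le k\le m/2$,*

$$ER_{m-k}\le C\delta e^{-k\epsilon^2},\qquad E\sum_{t=m-k}^{m-1}\Gamma_t\le C\delta^2\left(\frac km+e^{-c\nu}\right).$$

**Proof** We use the usual exponential change of measure [1]. Write $\epsilon_h=e_h-\kappa$ and

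$$L_h=1-\frac{\epsilon_h(\ell_h-e_h)}{e_h(1-e_h)}.$$

Reweighting $D$ by $L_h$ gives $h$ the error rate $\kappa$. Also $a\le L_h\le1/a$, and

$$\prod_{i=1}^mL_h(z_i)=e^{mI_h+\beta_h(K-k_h(m))}.$$

Here $I_h=\mathrm{KL}(\kappa\|e_h)$, and $\beta_h=\ln\frac{e_h(1-\kappa)}{\kappa(1-e_h)}$ lies in $[4\epsilon_h,C\epsilon_h]$. A Binomial$(m,\kappa)$ variable gives mass at least $c/\sqrt m$ to each $K-j$ with $0\le j\le1/\epsilon_h\le\sqrt m$. Hence

$$P_h\ge\frac{c\,e^{-mI_h}}{\epsilon_h\sqrt m}. \tag{1}$$

*First inequality.* Take two samples that share their first $m-k$ examples and are otherwise independent. Then $Ew_h(m-k)^2$ is the probability that $B_h$ holds on both. Reweight the shared examples by $L_h$ and the other $2k$ by $\sqrt{L_h}/E\sqrt{L_h}$. If $J$ is $K$ minus the average of the two error counts, this gives

$$Ew_h(m-k)^2\le e^{-mI_h}\big(E\sqrt{L_h}\big)^{2k}\,\tilde E\big[e^{-\beta_hJ};J\ge0\big].$$

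Under the new measure the shared count is Binomial$(m-k,\kappa)$, with atoms at most $C/\sqrt m$. Conditioning on the other examples bounds the last factor by $C/(\epsilon_h\sqrt m)$. Furthermore,

$$1-\big(E\sqrt{L_h}\big)^2=\big(\sqrt{e_h(1-\kappa)}-\sqrt{\kappa(1-e_h)}\big)^2\ge\epsilon_h^2.$$

Now apply (1) and sum over $h$.

*Second inequality.* Fix $g,h$. Consider $n\in\{m-1,m\}$ independent pairs of bits with means $e_g,e_h$. Suppose the first $t\ge m/2$ pairs have covariance $-\gamma$, where $0\le\gamma\le a^2/2$, and the rest have covariance zero.

Reweight every pair in proportion to $L_gL_h$. The normalizer is at most $1-16\gamma\epsilon_g\epsilon_h$ for each of the first $t$ pairs, and is $1$ for the others. After reweighting, each of the four outcomes of a pair has probability at least $c$.

It follows that the reweighted pair of counts has atoms at most $C/m$. To see this, write each step as a mixture containing the uniform law on $\{0,1\}^2$ with weight $4c$. Given $M$ uniform steps, the atoms are at most $1/(M+1)$, and $E\frac1{M+1}\le C/m$.

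Undoing the reweighting and using (1), we get for $i,j\ge0$

$$\Pr(\text{the counts are }K-i,\,K-j)\le C\epsilon_g\epsilon_hP_gP_h\,e^{-\beta_gi-\beta_hj-8m\gamma\epsilon_g\epsilon_h}. \tag{2}$$

Now suppose $\operatorname{Cov}(\ell_g,\ell_h)=-\gamma<0$. If $\gamma\le a^2/2$, then $E[d_g(t)d_h(t)]$ is the left side of (2) with $n=m-1$ and $i=j=0$. Since $xe^{-8mx}\le1/m$, each of the last $k$ steps has $E|\sigma_{gh}(t)|\le CP_gP_h/m$.

If $\gamma>a^2/2$, we use the fact that $w_gw_h$ is nonnegative with drift $\sigma_{gh}\le0$. This gives

$$\sum_{t\ge m-k}E|\sigma_{gh}(t)|\le E[w_g(m-k)w_h(m-k)].$$

The right side is the probability that both counts are at most $K$ in the experiment above, with $n=m$ and $t=m-k$. This probability is nondecreasing in the covariance of any one pair: the derivative is the probability that both counts on the other pairs equal $K$. We may therefore replace $\gamma$ by $a^2/2$ and sum (2) over $i,j$, obtaining $Ce^{-c\nu}P_gP_h$. Summing over $g,h$ finishes the proof. $\square$

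### 2.2 Tracking the overlap

Define the expected overlap, with an allowance for future negative correlation, by

$$Z_t=E\Big[(N-1)_++\sum_{s=t}^{m-1}\Gamma_s\;\Big|\;\mathcal F_t\Big].$$

We would like $Z$ to be about $Q/2$ or more. The next lemma gives this when one weight dominates, and gives it up to a constant when $W\le2$.

**Lemma 2.3** *(Overlap) Assume (A). At every time:*

1. *$Z\ge W-1$.*
2. *$Z\ge w_h(W-w_h)$ for every $h$.*
3. *$Z\ge a^2Q/4$ if $W\le2$.*

**Proof** Part 1 follows from $(N-1)_+\ge N-1$. Part 2 follows from Kounias's inequality $(N-1)_+\ge1_{B_h}\sum_{g\ne h}1_{B_g}$ and the drift bound for $w_h(W-w_h)$.

For part 3, continue until the first time $\rho$ at which $W_\rho>2$, or until $\rho=m$. If $W_\rho>2$, then $Q_\rho\le4/a^2$ and $E[(N-1)_+\mid\mathcal F_\rho]\ge1$. Otherwise $\rho=m$ and $N\le2$, so $(N-1)_+=Q_\rho/2$. In both cases the conditional overlap is at least $a^2Q_\rho/4$. Apply optional stopping with the drift bound for $Q$. $\square$

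Call $h$ *fragile* at time $t<m$ if its remaining allowance of errors, $K-k_h(t)$, is less than $a(m-t)/2$. Let $F_t$ be the total weight of the fragile hypotheses. The following lemma has no analogue at $K=0$.

**Lemma 2.4** *(Gradual decay) Assume (A). If $h$ is not fragile at time $t$, then $w_h(t+1)\ge\frac{a^2}3w_h(t)$. Moreover, $EF_t\le\delta e^{-a^2(m-t)/2}$.*

**Proof** Write $T=m-t$ and $r=K-k_h(t)$, and suppose $r\ge aT/2$. If $r\ge T$ then $d_h=0$. Otherwise, the masses of Binomial$(T-1,e_h)$ at $r$ and $r-1$ have ratio

$$\frac{(T-r)e_h}{r(1-e_h)}\le\frac2{a^2}.$$

So $d_h\le2w_h^-/a^2$, and $w_h\le w_h^+\le3w_h^-/a^2$.

For the second claim, condition on $k_h(m)=K-j$ with $j\ge0$. Add $j$ random positions to the error positions, producing a uniform $K$-subset of $\{1,\dots,m\}$. The allowance $r$ equals $j$ plus the number of errors in the last $T$ positions. It is therefore at least the number of members of this subset in those positions.

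That number is hypergeometric with mean $\kappa T\ge aT$. Hoeffding's inequality [5] gives $\Pr(h\text{ fragile at }t\mid B_h)\le e^{-a^2T/2}$. Finally, $EF_t=\sum_h\Pr(B_h\text{ and }h\text{ fragile at }t)$. $\square$

The last ingredient is a potential function. For a level $A>0$, set

$$\Lambda=\ln\Big(1+\frac A\delta\Big),\qquad f(x)=1-\frac{\ln(1+x/\delta)}\Lambda,\qquad\theta=\frac2{a\Lambda},\qquad\Psi=Qf(W)+\theta W^2.$$

The factor $f$ slowly discounts $Q$ as $W$ climbs toward $A$. The term $\theta W^2$ pays for the discount.

**Lemma 2.5** *(Potential) Assume (A) and $\theta\le1$. If $0<W_t\le A$, then $\Psi$ has drift at least $-2\Gamma_t$.*

**Proof** Condition on $\mathcal F_t$ and mark values at time $t+1$ with primes. Let $Y=W'-W$ and $V=EY^2$. Since $f$ is convex and $Q'\ge0$,

$$E[Q'f(W')]\ge f(W)\,EQ'-\frac{E[Q'Y]}{\Lambda(\delta+W)}.$$

We have $E[W'^2Y]=E[(W'+W)Y^2]\le2WV/a$. Each $w_h'$ takes the two values $w_h^\pm$, so $w_h'^2=(w_h^++w_h^-)w_h'-w_h^+w_h^-$. Thus

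$$E[R'Y]=\sum_{g,h}(w_h^++w_h^-)\sigma_{gh}\ge-2W\Gamma_t/a.$$

Consequently $E[Q'Y]\le2W(V+\Gamma_t)/a$. As $0\le f(W)\le1$, we obtain

$$E[Q'f(W')]\ge Qf(W)-\Gamma_t-\theta(V+\Gamma_t).$$

The drift of $\theta W^2$ is $\theta V$, which proves the claim. $\square$

**Proof** (of theorem 2.1) Let $\eta=\ln(\nu/\delta)/\nu$. We may assume that $\delta$ and $\eta$ are smaller than suitable constants depending on $a$. Otherwise the union bound proves the theorem, once $C$ is large enough.

*Parameters.* Take $k=\lceil\epsilon^{-2}\ln(\nu/\delta)\rceil\le m/2$ and $t_0=m-k$. Lemma 2.2 gives

$$ER_{t_0}\le C\eta\delta^2,\qquad EZ_{t_0}\le E(N-1)_++C\eta\delta^2. \tag{3}$$

Put

$$b=\frac{a^2}{2\ln(1/a)},\qquad A=\delta^{1/(1+b)},\qquad\zeta=\sqrt\theta.$$

Then $\zeta\le C/\sqrt{\ln(1/\delta)}$. For small $\delta$ we have $\zeta\le\frac12$ and $4\delta/a^2\le A\le a$. Let $F^*$ be the sum of $F_t$ over the times with $a^{m-t}\le A$. By lemma 2.4,

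$$A\cdot EF^*\le C\delta A^{1+b}=C\delta^2. \tag{4}$$

*The stopping time.* Work on the event $\mathcal E=\{W_{t_0}\le4\delta/a^2\}$. Let $\tau$ be the first time $t\ge t_0$ at which

$$W_t>A\qquad\text{or}\qquad w_h(t)\ge(1-\zeta)W_t\ \text{ for some }h.$$

The second condition holds when $W_t=0$, and $W_m$ is an integer, so $\tau\le m$. We claim that

$$\Psi_\tau\le(2+C\zeta)Z_\tau+C\zeta AF^*+8R_{t_0}. \tag{5}$$

If $\tau=t_0$, the second condition holds, and $\Psi_\tau\le2W_\tau^2\le8R_{t_0}$. So suppose $\tau>t_0$. We bound the two terms of $\Psi_\tau$ separately.

If $W_\tau>A$, then $Q_\tau f(W_\tau)\le0$. Otherwise some $h$ has $W-w_h\le2\zeta w_h$ at time $\tau$, and lemma 2.3(2) gives

$$Q_\tau\le2w_h(W-w_h)+(W-w_h)^2\le(2+2\zeta)Z_\tau.$$

In either case $Q_\tau f(W_\tau)\le(2+2\zeta)Z_\tau$.

For the other term, look one step back. At time $\tau-1$ we have $0<W\le A$, and $W-w_h>\zeta W$ for every $h$. A nonzero weight at time $t$ is at least $a^{m-t}$, so $F_{\tau-1}$ is one of the terms of $F^*$. There are two cases.

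- If $F_{\tau-1}\le\zeta W_{\tau-1}/2$, then lemma 2.4 gives, for every $h$,
$$W_\tau-w_h(\tau)\ge\frac{a^2}3\cdot\frac\zeta2W_{\tau-1}\ge\frac{a^3\zeta}6W_\tau.$$
Multiplying by $w_h(\tau)$ and summing over $h$ yields $W_\tau^2\le CQ_\tau/\zeta$.
- Otherwise $W_\tau^2\le AW_{\tau-1}/a^2\le CAF^*/\zeta$.

Since $W_\tau\le A/a\le1$, lemma 2.3(3) gives $Q_\tau\le CZ_\tau$. Thus $\theta W_\tau^2\le C\zeta(Z_\tau+AF^*)$, proving (5).

*Conclusion.* The process $Z_t+\sum_{t_0\le s<t}\Gamma_s$ is a martingale. By lemma 2.5, $\Psi_t+2\sum_{t_0\le s<t}\Gamma_s$ is a submartingale up to $\tau$. Optional stopping, (4) and (5) give

$$E[\Psi_{t_0};\mathcal E]\le(2+C\zeta)E[Z_{t_0};\mathcal E]+8ER_{t_0}+C\zeta\delta^2.$$

For the rest of the proof, all processes are evaluated at $t_0$. On $\mathcal E$ we have $f(W)\ge1-C\theta$, so

$$\Psi\ge W^2-R-C\theta\delta^2\ge(2\delta W-\delta^2)-R-C\theta\delta^2.$$

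Off $\mathcal E$ we have $2\delta W\le2Z+R$. This follows from lemma 2.3(3) when $W\le2$ and from lemma 2.3(1) when $W>2$. Adding the two contributions and using $EW=\delta$,

$$\delta^2=E[2\delta W-\delta^2]\le(2+C\zeta)EZ+9ER+C\zeta\delta^2.$$

By (3), $E(N-1)_+\ge\delta^2(\frac12-C\zeta-C\eta)$, as required. $\square$

## 3 Lower Bounds

Langford's construction [7] realizes any spectrum with independent errors. Take a uniform label, let feature $h$ disagree with it independently with probability $e_h$, and let hypothesis $h$ predict that feature. Then

$$\Pr(N\ge1)=1-\prod_h(1-P_h)\ge1-e^{-\delta}\ge\delta-\delta^2/2. \tag{6}$$

Together with theorem 2.1, this answers our question.

**Corollary 3.1** *(Exact second order term) For every spectrum satisfying the assumptions of theorem 2.1, the supremum of $\Pr(N\ge1)$ over all $D,H$ with that spectrum is*

$$\delta-\frac{\delta^2}2+\xi\delta^2,\qquad\text{where}\quad0\le\xi\le C\left(\frac1{\sqrt{\ln(1/\delta)}}+\frac{\ln(\nu/\delta)}\nu\right).$$

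The assumption $\kappa\ge a$ cannot simply be dropped. Let the examples be uniform on $\mathbb F_2^d$ with label $0$, and let $H$ consist of the nonzero parities, each of true error $\frac12$. Take $K=0$ and $m=d+j$. Then $N=0$ exactly when the examples span $\mathbb F_2^d$. As $d\to\infty$, the classical rank formula gives $\delta\to\delta_0=2^{-j}$ and

$$\Pr(N\ge1)\to1-\prod_{i\ge1}(1-2^{-i}\delta_0)=\delta_0-\frac{\delta_0^2}3+O(\delta_0^3). \tag{7}$$

Parities have pairwise independent errors. At a positive training error rate, every such set behaves like Langford's construction to all orders.

**Theorem 3.2** *(Pairwise independence suffices) Let $m\to\infty$ along problems satisfying (A) with $\epsilon=a$ fixed, and let $\delta\to\delta_0\in(0,\infty)$. If the errors $\ell_h$ are pairwise independent, then $N$ converges in law to Poisson$(\delta_0)$.*

For the set of all parities, overfitting is a question about the minimum distance of a random linear code. There, agreement with the independent model was proved by Hao, Huang, Livshyts and Tikhomirov [3]. Theorem 3.2 requires no algebraic structure.

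**Proof** By the method of moments, it suffices to show $E\binom Nr\to\delta_0^r/r!$ for each fixed $r$. Constants may now depend on $r$.

The functions $\phi_h=(\ell_h-e_h)/\sqrt{e_h(1-e_h)}$ are bounded and orthonormal. Call a nonempty set $J$ of at most $r$ hypotheses a *relation* if $|E\prod_J\phi_h|>m^{-2}$. A relation has at least three members. By Bessel's inequality, a given set can be completed to a relation by one further hypothesis in at most $Cm^4$ ways.

On one example, the errors of a set $U$ have density

$$\sum_{J\subseteq U}\Big(E\prod_J\phi_h\Big)\prod_J\phi_h$$

with respect to the product of their marginals. So if an $r$-set $U$ contains no relation,

$$\Pr\Big(\bigcap_UB_h\Big)=(1+O(1/m))\prod_UP_h.$$

Suppose instead that $U$ contains a relation. Say that $G\subseteq U$ *generates* $U$ if $U$ can be built from $G$ by repeatedly adding the one missing member of a relation. Choose a generating set maximizing $\prod_GP_g$. No proper subset of $G$ generates $U$, so $G$ contains no relation and $G\ne U$.

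Let $h$ be the first hypothesis added, through a relation $J$. We make two observations.

1. $J$ is the only relation in $G\cup\{h\}$. Two distinct relations would both contain $h$, and one would have a member $g\in G$ missing from the other. From $G\setminus\{g\}$ we could then recover first $h$ and then $g$.
2. Every $g\in J\setminus\{h\}$ has $e_g\le e_h$. Exchanging $g$ for $h$ in $G$ gives another generating set, so $P_h\le P_g$.

By the first observation, there is a bounded real $s$ with

$$E[\ell_h\mid(\ell_g)_{g\in G}]=e_h\Big(1-s\prod_{g\in J\setminus\{h\}}(1-\ell_g/e_g)\Big)+O(m^{-2}).$$

Nonnegativity when all $\ell_g=0$ forces $s\le1+O(m^{-2})$.

Reweight $D$ in proportion to $\prod_GL_g$, whose mean is $1+O(m^{-2})$. The errors of $G$ become independent with rate $\kappa$, up to a factor $1+O(m^{-2})$. By the second observation and $|J|\ge3$, the error rate of $h$ becomes at least

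$$e_h\big(1-(1-\kappa/e_h)^2\big)-O(m^{-2})\ge\kappa+a^2/2$$

for large $m$. Hoeffding's inequality under the new measure, followed by (1), gives

$$\Pr\Big(\bigcap_UB_g\Big)\le Ce^{-a^4m/2}\prod_Ge^{-mI_g}\le Ce^{-cm}\prod_GP_g.$$

The same final bound holds for $\prod_UP_g$, since every $P_g\le e^{-2a^2m}$.

Each $G$ generates at most $Cm^{4r}$ sets of size $r$, and $\sum_G\prod_GP_g\le e^\delta$. So the sets containing a relation contribute $o(1)$ both to $E\binom Nr$ and to $\sum_{|U|=r}\prod_UP_g$. The latter sum tends to $\delta_0^r/r!$ because $\max_gP_g\to0$. $\square$

## 4 Discussion

These results concern the full knowledge bound, and they say how much slack its union bound contains. On large samples, a small failure probability $\alpha$ permits $\delta=\alpha+(\frac12+o(1))\alpha^2$, and no more. The numerical gain is modest, and we have not optimized constants.

### 4.1 An Example

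Let $\delta\to\frac12$, with every individual probability tending to zero.

| Events | Limiting probability that one occurs |
|---|---|
| Worst pairwise independent events [11] | 0.500 |
| All parities at training error $0$, by (7) | 0.422 |
| Independent hypotheses | 0.393 |
| Any set of nonzero parities at training error $0.1$, by theorem 3.2 | 0.393 |

The events are pairwise independent in all four rows. Their pairwise probabilities therefore cannot explain the differences.

### 4.2 Asymptotics

Theorem 2.1 includes the "local limit" of [7], in which $\ln|H|$ is proportional to $m$. Below that scale, independence is the worst case at every value of $\delta$.

**Theorem 4.1** *(Subexponential sets) Let $m\to\infty$ along problems with $a\le\kappa\le1-a$, $\ln|H|=o(m)$, $\max_hP_h\to0$ and $\delta\to\delta_0\in(0,\infty)$. Whatever the dependence between hypotheses,*

$$\limsup\Pr(N\ge1)\le1-e^{-\delta_0}.$$

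By (6), this value is attained for every such sequence of spectra.

**Proof** Let $\bar\epsilon=\sqrt{\ln(m|H|)/m}$, which tends to $0$. By Hoeffding's inequality, hypotheses with $\epsilon_h>\bar\epsilon$ contribute $o(1)$ to $\delta$, so we discard them. For the rest, $\max_hP_h\to0$ and the central limit theorem imply $\sqrt m\min_h\epsilon_h\to\infty$.

Thus (A) eventually holds with $a/2$ in place of $a$, and $\nu\to\infty$. With $t_0=m-\lceil m/\sqrt\nu\rceil$, lemma 2.2 gives

$$ER_{t_0}\to0,\qquad E\sum_{t\ge t_0}\Gamma_t\to0.$$

The process $\sum_hd_h(t)$, for $t\le m-1$, is a nonnegative martingale. By (1), its mean is

$$\sum_h\Pr(k_h(m-1)=K)\le\sum_h\frac{Ce^{-mI_h}}{\sqrt m}\le C\bar\epsilon\delta.$$

Let $\tau$ be the first time from $t_0$ on at which it exceeds $\sqrt{\bar\epsilon}$, or $m$ if there is none. The maximal inequality gives $\Pr(\tau<m)\to0$.

Fix $s\in(0,1)$ and put $\Pi_t=\prod_h(1-sw_h(t))$. Then $\Pi_{t+1}=\Pi_t\prod_h(1-u_h)$, where

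$$u_h=\frac{s\,(w_h(t+1)-w_h(t))}{1-sw_h(t)}.$$

For $t_0\le t<\tau$ we have $\sum_h|u_h|\le\omega$, where $\omega=\sqrt{\bar\epsilon}/(1-s)\to0$. Expanding the logarithm and then the exponential,

$$\prod_h(1-u_h)=1-\sum_hu_h+\frac12\sum_{g\ne h}u_gu_h+O\Big(\omega\Big[\big(\sum_hu_h\big)^2+\sum_hu_h^2\Big]\Big).$$

This is at least

$$1-\sum_hu_h+\Big(\frac12-C\omega\Big)\sum_{g\ne h}u_gu_h-2C\omega\sum_hu_h^2.$$

For large $m$, the drift of $\Pi$ before $\tau$ is therefore at least

$$-\frac{\Gamma_t+2C\omega\sum_h\sigma_{hh}(t)}{(1-s)^2}.$$

Since $E\sum_t\sum_h\sigma_{hh}(t)=\sum_h\operatorname{Var}(1_{B_h})\le\delta$, it follows that $E\Pi_m\ge E\Pi_{t_0}-o(1)$.

Using $0\le e^{-w}-(1-w)\le w^2/2$ factor by factor, we have $\Pi_{t_0}\ge e^{-W_{t_0}}-R_{t_0}/2$. Jensen's inequality now gives

$$\Pr(N=0)+(1-s)\ge E(1-s)^N=E\Pi_m\ge e^{-\delta}-o(1).$$

Let $m\to\infty$ and then $s\to1$. $\square$

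Two cases remain open. We have not proved the all-orders bound $1-e^{-\delta}$ for exponentially many arbitrarily dependent hypotheses at a positive training error rate. Nor have we determined the second order coefficient for $1\le K=o(m)$.

### 4.3 Connection with Gaussian Comparison Inequalities

For Gaussian statistics, independence is the worst case for two-sided deviations, by Šidák's inequality [12]. It is also the worst case for one-sided deviations under nonnegative correlations, by Slepian's inequality [13]. Mulgund [9, 10] treats arbitrary correlations: the maximum of centered unit-variance Gaussians is stochastically largest for the regular simplex.

Combined with the high dimensional central limit theorem of [2], Mulgund's result gives theorem 4.1 for equal true error rates when $\ln|H|=o(m^{1/5})$. Theorem 4.1 allows arbitrary spectra and $\ln|H|=o(m)$, and theorem 2.1 places no restriction on $|H|$. At the exponential scale, error counts cannot in general be replaced by Gaussians. Parities and independent hypotheses have the same covariance matrix, yet (7) shows that they can overfit with different probabilities.
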